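\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FO}{\mathsf{FO}}
\newcommand{\CL}{\mathsf{C}}
\newcommand{\FOE}{\mathsf{FO^2 2E}}
\newcommand{\GFc}{\mathsf{GF_c}}
\newcommand{\GFE}{\mathsf{GF^2 2E_c}}
\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\N}{\mathfrak N}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Root}{\mathit{Root}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\wide}{\mathit{wide}}
\newcommand{\same}{\mathit{same}}
\newcommand{\port}{\mathit{port}}
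\newcommand{\rd}{\mathit{read}}

\title{Interpolant Existence is Undecidable for Monadic Two-Variable Logic
with Two Equivalence Relations and for the Guarded Fragment with One Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpolant existence problem (IEP) asks whether two formulas of a logic
have a Craig interpolant in that logic. Wolter and Zakharyaschev proved it
undecidable for two-variable logic with two equivalence relations, and for
the guarded variant of this logic with constants. Their formulas use
equality, two further binary predicates and unboundedly many unary ones. We
show that the IEP is already undecidable for equality-free two-variable
formulas that contain, besides the two equivalence relations, just one unary
predicate each. The first formula can be fixed, and none of the four symbols
can be dropped. For each $k\ge2$, undecidability persists if interpolants may
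use $k$ variables and counting. In the guarded case, we also remove both
equivalence relations at the price of a third variable and ternary
predicates: the IEP for the guarded fragment is undecidable as soon as one of
the two formulas may contain a single non-shared constant. Without constants,
it is known to be decidable.
\end{abstract}

\section{Introduction}\label{intro}

An interpolant for formulas $\varphi$ and $\psi$ is a formula that follows
from $\varphi$, entails $\psi$, and uses only non-logical symbols occurring
in both. In first-order logic, one exists whenever $\varphi$ entails
$\psi$~\cite{Craig}. Many decidable fragments, including the two-variable and
guarded fragments, do not contain all the interpolants they need. For such a
fragment $L$, finding out whether two $L$-formulas have an interpolant in $L$
is a task in its own right, the interpolant existence problem (IEP). Its
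counterpart for Beth definability is the explicit definition existence
problem (EDEP).

Both problems are decidable for the two-variable fragment and the
constant-free guarded fragment~\cite{JW}, and for many description logics
with nominals~\cite{AJMOW}. Wolter and Zakharyaschev~\cite{WZ} found the
first decidable fragments of first-order logic for which they are not. These
are the two-variable fragment with two equivalence relations, $\FOE$, and the
two-variable guarded fragment with constants and two equivalence relations,
$\GFE$. Their reduction stores its data along two ordinary binary predicates.
It controls these by equality and by the equivalence relations, which are not
shared and so are invisible to interpolants. They asked whether equality can
be avoided. Later, Kuijer, Tan, Wolter and Zakharyaschev~\cite{KTWZ} showed
that it is undecidable whether two-variable formulas with counting can be
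separated by a two-variable formula without counting. For a survey,
see~\cite{KWZ25}.

We sharpen both results of~\cite{WZ}. First, the $\FOE$-IEP is undecidable
for equality-free formulas $\varphi$ and $\psi$ with
\[
\sig(\varphi)=\{E_1,E_2,P\},\qquad \sig(\psi)=\{E_1,E_2,Q\},
\]
where $E_1,E_2$ are the equivalence relations and $P,Q$ are unary. Thus
interpolants see all of the binary structure, and each formula hides only one
set from them. This answers the question about equality, and the signature is
optimal: without any one of the four symbols, the problem is decidable. The
formula $\varphi$ can be fixed. For every $k\ge2$, the same holds for
interpolants with $k$ variables, with or without counting. It also holds for
$\GFE$ if one constant is admitted in $\psi$.

Second, with three variables and ternary predicates, the guarded fragment
needs no equivalence relations at all. Its IEP is undecidable for
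equality-free $\varphi$ and $\psi$ such that $\varphi$ has no constants and
$\psi$ has one. As in~\cite{WZ}, a constant may occur in an interpolant only
if it is shared. Such constants are known to obstruct the interpolation
property~\cite{tC}. Our result shows that one of them also destroys the
decidability theorem of~\cite{JW}, although the logic remains decidable and
has the finite model property~\cite{Gr}. The reduction covers the
clique-guarded and triguarded fragments with constants as well.

The proofs borrow three ideas. That $k$ variables cannot tell $k$ elements
from $k+1$ is a standard source of counterexamples to interpolation;
see~\cite{Ho}. Encoding the counters of a Minsky machine by cardinalities of
levels in a rooted structure is due to~\cite{KTWZ}. We encode both counters
as \emph{densities} of hidden subsets of one level, which keeps the
construction symmetric enough to withstand interpolants that can count.
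Finally, the second result follows~\cite{WZ} in using a cycle in one
structure to make distinct points of another indistinguishable, with the
cycle created by a non-shared guard as in~\cite{HM}.

Section~\ref{prelims} fixes the notation and proves three general lemmas.
Section~\ref{undec} contains the result on $\FOE$ and its optimality.
Section~\ref{other} treats guarded and description logics, and
Section~\ref{open} lists some remaining questions.

\section{Preliminaries}\label{prelims}

Signatures consist of predicate symbols and individual constants. The binary
predicates $E_1$ and $E_2$ are reserved: structures must interpret them as
equivalence relations. We write $\sig(\varphi)$ for the set of predicates
(including the $E_i$, but not equality) and constants occurring in $\varphi$.
We use the following logics.
\begin{description}
\item[$\FO^k$] consists of the constant-free first-order formulas with at
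most $k$ variables, and $\CL^k$ extends it with the quantifiers
$\exists^{\ge n}$.
\item[$\FOE$] is $\FO^2$ over unary and binary predicates, including
$E_1,E_2$. We call a formula \emph{monadic} if all its predicates other than
$E_1,E_2$ are unary.
\item[$\GFc$] admits constants and predicates of any arity, but not
$E_1,E_2$. Quantifiers are \emph{guarded}, that is, of the form
$\exists\bar y\,(\alpha\land\theta)$ or $\forall\bar y\,(\alpha\to\theta)$
with an atom $\alpha$ containing $\bar y$ and all free variables of $\theta$.
\item[$\GFE$] consists of the guarded two-variable formulas over constants
and unary and binary predicates, including $E_1,E_2$.
\end{description}
Entailment is decidable in $\FOE$~\cite{KMPT} and in $\GFc$~\cite{Gr}.

\begin{definition}
An \emph{interpolant} for $\varphi(\bar x)$ and $\psi(\bar x)$ is a formula
$\iota(\bar x)$ with $\sig(\iota)\subseteq\sig(\varphi)\cap\sig(\psi)$ and
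$\varphi\models\iota\models\psi$. An \emph{explicit $\varrho$-definition of
$\psi$ modulo $\varphi$} is a formula $\iota(\bar x)$ with
$\sig(\iota)\subseteq\varrho$ and $\varphi\models\psi\leftrightarrow\iota$.
The \emph{$L$-IEP} asks whether given $L$-formulas $\varphi,\psi$ have an
interpolant in $L$. The \emph{$L$-EDEP} asks the same about explicit
$\varrho$-definitions, with $\varrho$ part of the input.
\end{definition}

For the logics in this paper, both problems are in $\Sigma^0_1$, since one
can enumerate formulas $\iota$ together with proofs.

Fix $k\ge2$. Let $L_k$ be the set of equality-free $\FO^k$-formulas if
$k\ge3$, and the set of \emph{guarded} equality-free $\FO^2$-formulas if
$k=2$. In the rest of this section, $\varphi(x)$ and $\psi(x)$ are
equality-free and constant-free, and $\varrho=\sig(\varphi)\cap\sig(\psi)$
contains $E_1$. The \emph{type} of an element of a structure is the set of
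$L_k$-formulas $\theta(x)$ over $\varrho$ that it satisfies. To obtain
interpolants, we use the usual joint consistency argument; cf.~\cite{JW}.

\begin{lemma}\label{joint}
If $\varphi$ and $\psi$ have no interpolant in $L_k$, then there are $\A,a$
and $\B,b$ such that $\A\models\varphi(a)$, $\B\models\neg\psi(b)$, and $a$
and $b$ have the same type.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of $L_k$-formulas $\theta(x)$ over $\varrho$ entailed
by $\varphi$. It is closed under conjunction, so by compactness
$\Gamma\cup\{\neg\psi\}$ has a model $\B,b$. If the type of $b$ were
inconsistent with $\varphi$, it would contain some $\theta$ with
$\neg\theta\in\Gamma$, which is impossible.
\end{proof}

The next lemma forces distinct elements to have the same type. Let $D(x,y)$
be a quantifier-free and equality-free formula over $\varrho$ that has
$E_1(x,y)$ as a conjunct. A set $X$ of elements of a structure is a
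\emph{closed $D$-clique} if $\{v\mid D(u,v)\}=X\setminus\{u\}$ for all
$u\in X$.

\begin{lemma}\label{pigeon}
Let $X$ be a closed $D$-clique of size $k$ in $\A$, and $Y$ one of size $k+1$
in $\B$. If some $a\in X$ and $b\in Y$ have the same type, then all elements
of $X$ and $Y$ have this type.
\end{lemma}
\begin{proof}
Take an $L_k$-formula $\theta(x)$ over $\varrho$, and suppose it holds at
exactly $p$ elements of $X$ and $q$ elements of $Y$. For $1\le n\le k$, put
\[
\gamma_n(x_1)=\exists x_2\dots x_n\,\Big(\bigwedge_{i<j\le n}D(x_i,x_j)
\land\bigwedge_{i\le n}\theta(x_i)\Big).
\]
The formula $\gamma_n(x)\lor\exists y\,(D(x,y)\land\gamma_n(y))$ can be
written in $L_k$. At an element of a closed $D$-clique, it says that at least
$n$ elements of the clique satisfy $\theta$. As $a$ and $b$ agree on these
formulas, $p=\min(k,q)$. The same argument for $\neg\theta$ gives
$k-p=\min(k,k+1-q)$. For $1\le q\le k$, these equations contradict each
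other. So either $p=q=0$, or $p=k$ and $q=k+1$.
\end{proof}

To rule interpolants out, we use a variant of the Tarski--Vaught test.

\begin{lemma}\label{tv}
Suppose $\A\models\varphi(a)$, $\B\models\neg\psi(a)$, and the
$\varrho$-reduct of $\A$ is a substructure of that of $\B$. Suppose also that
\begin{itemize}
\item[$(*)$] for all $X\subseteq\dom(\A)$ with $|X|<k$ and all
$b\in\dom(\B)$, some automorphism of the $\varrho$-reduct of $\B$ fixes $X$
pointwise and maps $b$ into $\dom(\A)$.
\end{itemize}
Then $\varphi$ and $\psi$ have no interpolant in $\CL^k$.
\end{lemma}
\begin{proof}
Let $\A'$ have domain $\dom(\A)\times\omega$, with a predicate holding of a
tuple iff it holds in $\A$ of the first components. Define $\B'$ likewise.
The $E_i$ remain equivalence relations, and equality-free formulas are
preserved. So $(a,0)$ satisfies $\varphi$ in $\A'$ and $\neg\psi$ in $\B'$.
It suffices to show that every $\CL^k$-formula over $\varrho$ has the same
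truth value in $\A'$ and $\B'$ under every assignment in $\A'$.

We use induction, in which only the case $\exists^{\ge n}y\,\theta$ needs an
argument. Let $X'$ be the set of values of the free variables of this
formula, so $|X'|<k$, and let $W$ be the set of witnesses for $y$ in $\B'$.
By the induction hypothesis, the witnesses in $\A'$ form the set
$W\cap\dom(\A')$. If $W\subseteq X'$, we are done. Otherwise, take
$(b,i)\in W\setminus X'$ and apply $(*)$ to $b$ and the first components of
$X'$. Acting on first components, the automorphism fixes $X'$ and sends
$(b,i)$ to a witness $(b',i)\in\dom(\A')\setminus X'$. Exchanging $(b',i)$
with any $(b',j)\notin X'$ is again an automorphism fixing $X'$. Hence both
structures contain infinitely many witnesses.
\end{proof}

\section{Undecidability of the IEP for Monadic $\FOE$}\label{undec}

We reduce from the halting problem. By~\cite[Chapter~14]{Mi}, there is a
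deterministic two-counter machine for which the set $K$ of all $n\ge1$ such
that it halts from counter values $(n,0)$ is $\Sigma^0_1$-complete. Let
$\Op=\{\inc_i,\dec_i,\zero_i\mid i=1,2\}$. We view the program as a
deterministic automaton over $\Op$ with a partial transition function
$\delta$. An increment of counter $i$ is a transition labelled $\inc_i$, and
a conditional decrement is a pair of transitions labelled $\dec_i$ and
$\zero_i$. The halting state has no outgoing transitions. We add a new
initial state $s_0$ with an $\inc_1$-loop and a $\zero_2$-transition to the
old initial state.

A \emph{run} is an infinite word $o_0o_1\dots$ over $\Op$ that the automaton
can read from $s_0$ and that can be executed from counter values $(0,0)$.
Here $\dec_i$ requires counter $i$ to be positive, while $\zero_i$ requires
it to be zero and changes nothing. For $n\ge1$,
\begin{equation}\label{run}
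n\notin K\quad\text{iff}\quad\text{some run begins with }\inc_1^{\,n}\zero_2.
\end{equation}

We first allow ourselves any number of unary predicates, and remove all but
two of them afterwards. Until then, the shared signature is
$\varrho_0=\{E_1,E_2,\In,\Root\}\cup\Op$, where $\In$, $\Root$ and the
operations are unary predicates.

The intended structures are layered networks. We call the elements
\emph{ports}, the $E_1$-classes \emph{gates}, and the $E_2$-classes
\emph{wires}. A port is an \emph{input} if it satisfies $\In$, and an
\emph{output} otherwise. An increment gate has one input and $m$ outputs, a
decrement gate has $m$ inputs and one output, and a zero gate has one of
each. A wire joins an output to an input. One formula will say that $m=k$,
and the other that $m=k+1$. By Lemma~\ref{pigeon}, the mismatch can only go
unnoticed if all gates in a layer perform the same operation. Counter $i$
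then has value $v$ if a non-shared predicate $U_i$ holds at a fraction
$(k+1)^{-v}$ of the inputs of the layer.

For a formula $\theta(x)$, let $\Diamond_i\theta$ stand for
$\exists y\,(E_i(x,y)\land\theta(y))$. We omit the argument $x$ in formulas
with one free variable, and abbreviate
\begin{align*}
x\approx y&=E_1(x,y)\land E_2(x,y), &
\same(x,y)&=\big(\In(x)\leftrightarrow\In(y)\big),\\
\Out&=\neg\In, &
\wide&=\big(\Out\land(\inc_1\lor\inc_2)\big)\lor
\big(\In\land(\dec_1\lor\dec_2)\big).
\end{align*}
All axioms below are universally closed. For $m\in\{k,k+1\}$, we take unary
predicates $J^m_1,\dots,J^m_m$ and the following axioms, where $o\in\Op$ and
$1\le l\le m$.
\begin{description}
\item[(cells)] $x\approx y\land Z(x)\to Z(y)$, for every unary predicate $Z$
of the formula being defined.
\item[(gates)] Exactly one $o\in\Op$ and exactly one $J^m_l$ hold at $x$, and
\begin{gather*}
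E_1(x,y)\land o(x)\to o(y),\qquad \Diamond_1\In\land\Diamond_1\Out,\\
\wide\to\Diamond_1(\wide\land J^m_l),\qquad \neg\wide\to J^m_1,\\
E_1(x,y)\land\same(x,y)\land J^m_l(x)\land J^m_l(y)\to E_2(x,y).
\end{gather*}
\item[(wires)] $\Out\to\Diamond_2\In$ \ and \
$E_2(x,y)\land\same(x,y)\to E_1(x,y)$.
\end{description}
Let $\varphi_0(x)$ be the conjunction of $\Root(x)$ and these axioms for
$m=k$.

The layers are defined by the $\varrho_0$-formulas
\[
\lambda_0=\Root,\qquad
\lambda_{j+1}=\In\land\Diamond_2(\Out\land\Diamond_1\lambda_j).
\]
We take further unary predicates $U_1$, $U_2$, and $S_s$ for each state $s$.
For $n\ge1$, let $\chi_n(x)$ be the conjunction of
$\Root\land\In\land U_1\land U_2\land S_{s_0}$, the axioms above for $m=k+1$,
and the following ones.
\begin{description}
\item[(root)] $\Root(x)\land\Root(y)\to x\approx y$.
\item[(start)] $\lambda_j\to\inc_1$ for $j<n$, and $\lambda_n\to\zero_2$.
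\item[(control)] For all states $s$ and all $o\in\Op$:
\begin{align*}
&E_2(x,y)\land S_s(x)\to S_s(y),\\
&\In\land S_s\to\neg o, &&\text{if $\delta(s,o)$ is undefined},\\
&E_1(x,y)\land\In(x)\land\Out(y)\land S_s(x)\land o(x)\to S_{\delta(s,o)}(y),
&&\text{otherwise}.
\end{align*}
\item[(counters)] For $i=1,2$, $o\in\{\inc_i,\dec_i\}$ and
$o'\in\{\inc_{3-i},\dec_{3-i},\zero_{3-i}\}$:
\begin{align}
&E_2(x,y)\land U_i(x)\to U_i(y),\label{c1}\\
&E_1(x,y)\land o(x)\land\neg\wide(x)\land\wide(y)\to
\big(U_i(y)\leftrightarrow(U_i(x)\land J^{k+1}_1(y))\big),\label{c2}\\
&\zero_i\to U_i,\label{c3}\\
&E_1(x,y)\land o'(x)\land U_i(x)\to U_i(y).\label{c4}
\end{align}
\end{description}
Only \textbf{(start)} depends on $n$. Since $E_1(x,x)$ can serve as a guard,
all axioms except \textbf{(root)} can be written in guarded form.

\begin{lemma}\label{sound}
If $n\in K$, then $\varphi_0$ and $\neg\chi_n$ have an interpolant in $L_k$.
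\end{lemma}
\begin{proof}
Suppose there is none. Lemma~\ref{joint} gives $\A\models\varphi_0(a)$ and
$\B\models\chi_n(b)$ such that $a$ and $b$ have the same type over
$\varrho_0$. We take $\A$ and $\B$ in the signatures of the respective
formulas. By \textbf{(cells)}, $\approx$ is a congruence on each of them.
Factoring it out preserves equality-free formulas, so we may assume that
$\approx$ is the identity.

By \textbf{(gates)}, every gate now carries one operation and has the numbers
of inputs and outputs described above, with $m=k$ in $\A$ and $m=k+1$ in
$\B$. Its inputs form a closed $D$-clique, and so do its outputs, where
\[
D(x,y)=E_1(x,y)\land\neg E_2(x,y)\land\same(x,y).
\]
By \textbf{(wires)}, every wire has exactly one input and at most one output.

Let $I_j$ be the set of elements of $\B$ satisfying $\lambda_j$, and $O_j$
the set of outputs of the gates meeting $I_j$. Then $I_0=\{b\}$ by
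\textbf{(root)}, and the wires give a bijection from $O_j$ onto $I_{j+1}$.
So every $I_j$ is a finite non-empty set of inputs. We claim that, for all
$j$,
\begin{itemize}
\item[(a)] there is $a_j$ in $\A$ such that all elements of $I_j$ have the
type of $a_j$;
\item[(b)] every gate meeting $I_j$ has all its inputs in $I_j$.
\end{itemize}
For $j=0$, (a) holds with $a_0=a$. Assuming (a) for $j$, we prove (b) for $j$
and (a) for $j+1$.

Let $o_j$ be the operation at $a_j$, and take any $u\in I_j$. The gate of $u$
also carries $o_j$. If $o_j$ is a decrement, Lemma~\ref{pigeon} applies to
the inputs of the gates of $a_j$ and $u$. All of them then have the type of
$u$, which contains $\lambda_j$. Otherwise, $u$ is the only input of its
gate. This proves (b).

Fix an output $a'$ of the gate of $a_j$. For every $\theta$ in the type of
$a'$, the formula $\Diamond_1(\Out\land\theta)$ holds at $a_j$, and hence at
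$u$. The gate of $u$ is finite and types are closed under conjunction, so
some output of this gate has the type of $a'$. If $o_j$ is an increment, then
all its outputs do, by Lemma~\ref{pigeon}. Otherwise, there is only one
output. As $u$ was arbitrary, all elements of $O_j$ have the type of $a'$.
The input wired to an output satisfies $\theta$ iff that output satisfies
$\Diamond_2(\In\land\theta)$. So (a) holds for $j+1$, with $a_{j+1}$ the
input wired to $a'$. The claim is proved.

We now show by induction on $j$ that $o_0\dots o_{j-1}$ can be read and
executed, and that the resulting state $s_j$ and counter values $v^j_1,v^j_2$
satisfy
\[
I_j\subseteq S_{s_j}^{\B},\qquad
\frac{|I_j\cap U_i^{\B}|}{|I_j|}=(k+1)^{-v^j_i}\quad(i=1,2).
\]
This is clear for $j=0$. If it holds for $j$, then \textbf{(control)} shows
that $s_{j+1}=\delta(s_j,o_j)$ is defined and
$I_{j+1}\subseteq S_{s_{j+1}}^{\B}$. By (b), the gates meeting $I_j$
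partition both $I_j$ and $O_j$. Let $d$ and $d'$ be the densities of $U_i$ in
$I_j$ and in $O_j$. By~\eqref{c1}, $d'$ is also its density in $I_{j+1}$.
There are four cases.
\begin{itemize}
\item If $o_j=\inc_i$, then by~\eqref{c2} each of these gates has as many
inputs as outputs in $U_i$. Since $|O_j|=(k+1)|I_j|$, we get $d'=d/(k+1)$.
\item If $o_j=\dec_i$, the same argument gives $d'=(k+1)d$. As $d'\le1$, we
have $v^j_i>0$, so $o_j$ can be executed.
\item If $o_j=\zero_i$, then $d=d'=1$ by~\eqref{c3}. So $v^j_i=0$, and $o_j$
can be executed.
\item If $o_j$ concerns the other counter, then by~\eqref{c4} each of the
gates is contained in $U_i^{\B}$ or disjoint from it. They all have the same
shape, so $d'=d$.
\end{itemize}
In each case $d'$ is as required. Thus $o_0o_1\dots$ is a run. It begins with
$\inc_1^{\,n}\zero_2$ by \textbf{(start)}, so $n\notin K$ by~\eqref{run}.
\end{proof}

Next we describe the intended models. Suppose $n\notin K$, and let
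$o_0o_1\dots$ be a run as in~\eqref{run}, with state $s_j$ and counter values
$v^j_1,v^j_2$ before step $j$. For $m\in\{k,k+1\}$, let $W_j$ be the set of
pairs of words over $[m]=\{1,\dots,m\}$ of lengths $v^j_1$ and $v^j_2$. Write
$w\cdot_i l$ for the pair $w$ with the letter $l$ appended to its $i$th word.

The structure $\N_m$ has inputs $(j,w,\mathit{in})$ for $j\ge0$ and outputs
$(j,w,\mathit{out})$ for $j\ge1$, where $w\in W_j$. The ports with the same
$j$ and $w$ form a wire \emph{of index $j$}. The gates \emph{of index $j$}
are
\begin{align*}
&\{(j,w,\mathit{in})\}\cup\{(j+1,w\cdot_i l,\mathit{out})\mid l\in[m]\},
&&w\in W_j, &&\text{if }o_j=\inc_i,\\
&\{(j,w\cdot_i l,\mathit{in})\mid l\in[m]\}\cup\{(j+1,w,\mathit{out})\},
&&w\in W_{j+1}, &&\text{if }o_j=\dec_i,\\
&\{(j,w,\mathit{in}),\,(j+1,w,\mathit{out})\},
&&w\in W_j, &&\text{if }o_j=\zero_i,
\end{align*}
and their ports satisfy $o_j$. A port displayed with the letter $l$ satisfies
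$J^m_l$, and the other ports satisfy $J^m_1$. The predicate $\Root$ holds
only at the unique port $r$ with $j=0$. In $\N_{k+1}$, a port
$(j,w,\cdot)$ satisfies $S_{s_j}$, and it satisfies $U_i$ iff the $i$th word
of $w$ contains no letter other than $1$.

The two ports of a wire lie in different gates, so $\approx$ is the identity.
The formula $\lambda_j$ defines the set of inputs $(j,w,\mathit{in})$.
Axiom~\eqref{c2} holds because a word extended by $l$ consists of $1$s iff
the word does and $l=1$. Axiom~\eqref{c3} holds because the $i$th word is
empty in a $\zero_i$-gate. The other axioms are immediate from the
definition. Thus $\N_k\models\varphi_0(r)$ and $\N_{k+1}\models\chi_n(r)$.

It remains to remove the unary predicates. We attach a path to every gate and
wire. The lengths of the paths will encode the shared predicates, and a
single set of marked positions will encode the others. A \emph{tail of length
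$\ell$} at an $E_i$-class consists of new elements $t_\ell,\dots,t_0$. The
element $t_\ell$ joins the class, $\{t_\ell,t_{\ell-1}\}$ is an
$E_{3-i}$-class, $\{t_{\ell-1},t_{\ell-2}\}$ is an $E_i$-class, and so on.
The remaining class of $t_0$ is a singleton.

Give a gate of index $j$ the \emph{label} $(o_j,\,j\bmod2)$, a wire of index
$j>0$ the label $j\bmod2$, and the wire $\{r\}$ the label $\mathit{root}$.
The labels of the gate and the wire of a port determine which unary
predicates of $\varrho_0$ it satisfies. In particular, it is an input iff its
wire is labelled $\mathit{root}$ or the two parities agree. Fix pairwise
distinct natural numbers $h(Z,\mathit{in})$ and $h(Z,\mathit{out})$ for the
unary predicates $Z\notin\varrho_0$ used above. Assign to all possible labels
pairwise distinct lengths exceeding these numbers, with the greatest length
$M$ going to $\mathit{root}$. These choices do not depend on $n$.

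The structure $\N^+_m$ is obtained from the $\{E_1,E_2\}$-reduct of $\N_m$ by
attaching to each gate and wire a tail of the length assigned to its label.
In $\N^+_k$, the predicate $P$ holds at $t_{h(Z,\mathit{in})}$ on the tail of
a wire iff the input of the wire satisfies $Z$ in $\N_k$. It holds at
$t_{h(Z,\mathit{out})}$ iff the wire has an output satisfying $Z$, and it
holds nowhere else. In $\N^+_{k+1}$, the predicate $Q$ is defined in the same
way.

To recover $\N_m$ from $\N^+_m$, put $\pi_{-1}=\bot$ and
\[
\pi_j(x)=\bigvee_{i=1,2}\forall y\,
\big(E_i(x,y)\land\neg E_{3-i}(x,y)\to\pi_{j-1}(y)\big).
\]
In $\N^+_m$, this says that, in one of the two classes of $x$, all other
elements satisfy $\pi_{j-1}$. For $j\le M$, it holds exactly at the tail
elements $t_h$ with $h\le j$. Indeed, by induction, such an element satisfies
$\pi_j$ by virtue of the class $\{t_h,t_{h-1}\}$ or $\{t_0\}$. Every other
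element shares each of its classes with some other element that is a port or
a $t_h$ with $h\ge j$; in the wire of $r$, this is $t_M$. So
$\port=\neg\pi_M$ defines the ports, and $\eta_h=\pi_h\land\neg\pi_{h-1}$
defines the elements $t_h$, for $h\le M$.

At a port, $\Diamond_i\eta_\ell$ says that its $E_i$-class has a tail of
length $\ell$. Hence every unary $Z\in\varrho_0$ is defined on the ports by a
Boolean combination $Z^\dagger$ of these formulas. For a non-shared predicate
$Z$ of $\varphi_0$, put
\begin{gather*}
\beta_{h,h}=\eta_h\land P,\qquad
\beta_{h,\ell+1}=\eta_{\ell+1}\land
(\Diamond_1\beta_{h,\ell}\lor\Diamond_2\beta_{h,\ell}),\qquad
\beta_h=\bigvee_{h\le\ell\le M}\Diamond_2\beta_{h,\ell},\\
Z^\dagger=(\In^\dagger\land\beta_{h(Z,\mathit{in})})\lor
(\neg\In^\dagger\land\beta_{h(Z,\mathit{out})}).
\end{gather*}
At a port, $\beta_h$ says that $P$ holds at $t_h$ on the tail of its wire, so
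$Z^\dagger$ defines $Z$. For the non-shared predicates of $\chi_n$, use $Q$
instead of $P$. Let $\theta^\dagger$ result from a formula $\theta$ by
relativising its quantifiers to $\port$ and then replacing each unary $Z$ by
$Z^\dagger$. This translation introduces no equality and no new variables,
and it preserves guardedness. Finally, put
\[
\varphi(x)=\port\land\varphi_0^\dagger,\qquad
\psi_n(x)=\neg(\port\land\chi_n^\dagger).
\]
These are equality-free two-variable formulas with
$\sig(\varphi)=\{E_1,E_2,P\}$ and $\sig(\psi_n)=\{E_1,E_2,Q\}$. The formula
$\varphi$ depends only on $k$, and $\psi_n$ is computable from $n$.

\begin{theorem}\label{reduction}
For every $n\ge1$, we have $\varphi\models\psi_n$. If $n\in K$, then
$\varphi$ and $\psi_n$ have an interpolant in $L_k$. If $n\notin K$, then
they have no interpolant in $\CL^k$.
\end{theorem}
\begin{proof}
Take any structure in which $\port$ is non-empty. Restrict the $E_i$ to the
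elements satisfying $\port$, and interpret each $Z$ there by $Z^\dagger$. In
the resulting structure, an element satisfies $\theta$ iff it satisfies
$\theta^\dagger$ in the original one. Hence
\begin{equation}\label{transl}
\theta\models\theta'\quad\text{implies}\quad
\port\land\theta^\dagger\models(\theta')^\dagger .
\end{equation}
In a common model of $\varphi_0$ and $\chi_n$, the gate of the root would be
an increment gate. Its outputs would fall into exactly $k$ classes of
$\approx$ by $\varphi_0$, and into exactly $k+1$ by $\chi_n$. So
$\varphi_0\models\neg\chi_n$, and $\varphi\models\psi_n$ by~\eqref{transl}.

If $n\in K$, take the interpolant $\iota$ from Lemma~\ref{sound}. Then
$\iota^\dagger$ is an $L_k$-formula over $\{E_1,E_2\}$, and it is an
interpolant for $\varphi$ and $\psi_n$ by~\eqref{transl}.

Let $n\notin K$. Then $\N_k^+\models\varphi(r)$ and
$\N_{k+1}^+\models\neg\psi_n(r)$. Over $\{E_1,E_2\}$, the structure $\N_k$ is
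a substructure of $\N_{k+1}$, and each of its classes has the same label as
the class of $\N_{k+1}$ containing it. Identifying their tails makes $\N_k^+$
a substructure of $\N_{k+1}^+$ over $\{E_1,E_2\}$. By Lemma~\ref{tv}, it
remains to verify $(*)$.

Suppose we are given, for each $i\in\{1,2\}$ and $p\ge1$, a permutation of
$[k+1]$. Apply it, in every port, to the $p$th letter of the $i$th word,
whenever this letter exists. The resulting map permutes the gates of each
index and the wires of each index. So it extends to an automorphism of the
$\{E_1,E_2\}$-reduct of $\N^+_{k+1}$ that moves each tail along with its
class.

Now take $X$ and $b$ as in $(*)$. Replace each tail element among them by a
port of the class carrying the tail, choosing a port of $\N_k$ for the
elements of $X$. It is enough to find an automorphism of the above form for
these ports. For each $i$ and $p$, fewer than $k$ letters occur in $X$ at
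position $p$ of the $i$th word. Choose $l\in[k]$ that does not occur there,
and take the transposition of $l$ and $k+1$ if $b$ has the letter $k+1$ at
that position, and the identity otherwise. The resulting automorphism fixes
$X$ pointwise and maps $b$ into $\N_k$.
\end{proof}

Our first main result follows.

\begin{theorem}\label{main}
The $\FOE$-IEP is $\Sigma^0_1$-complete, and so undecidable, even for a fixed
equality-free $\varphi$ over $\{E_1,E_2,P\}$ and equality-free $\psi$ over
$\{E_1,E_2,Q\}$, where $P$ and $Q$ are unary. The $\FOE$-EDEP is
$\Sigma^0_1$-complete even for equality-free formulas over $\{E_1,E_2,P\}$
and $\varrho=\{E_1,E_2\}$. For each $k\ge2$, both statements remain true
(with $\varphi$ depending on $k$) if interpolants and definitions are sought
in equality-free $\FO^k$, in $\FO^k$, or in $\CL^k$.
\end{theorem}
\begin{proof}
Each of these languages lies between $L_k$ and $\CL^k$, so
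Theorem~\ref{reduction} reduces $K$ to the IEP. For the EDEP, let $\xi_n$ be
$\neg\psi_n$ with $Q$ renamed to $P$. As $\varphi\models\psi_n$, the formula
$\varphi\land\xi_n$ is unsatisfiable. So a formula $\iota$ over $\{E_1,E_2\}$
is an explicit definition of $\varphi$ modulo $\varphi\lor\xi_n$ iff
$\varphi\models\iota$ and $\xi_n\models\neg\iota$. This holds iff $\iota$ is
an interpolant for $\varphi$ and $\psi_n$.
\end{proof}

For the $\FOE$-IEP, none of the symbols $E_1,E_2,P,Q$ can be spared:

\begin{theorem}\label{optimal}
The $\FOE$-IEP is decidable for inputs $\varphi,\psi$ such that
\textup{(i)} one of $\sig(\varphi)$ and $\sig(\psi)$ contains the other, or
\textup{(ii)} the shared signature consists of unary predicates and at most
one of $E_1,E_2$.
\end{theorem}
\begin{proof}
In case (i), if $\varphi\models\psi$, then one of the two formulas is itself
an interpolant.

In case (ii), let $\varrho$ be the shared signature and $E$ its equivalence
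relation, or the universal relation if there is none. The \emph{colour} of an
element is the set of unary predicates in $\varrho$ it satisfies. The
\emph{profile} of an $E$-class records, for each colour, whether the class
has $0$, $1$ or at least $2$ elements of that colour. The \emph{description}
of a tuple of length at most $2$ consists of its atomic $\varrho$-type, the
profiles of the classes of its elements, and, for each profile, whether the
structure has $0$, $1$ or at least $2$ classes with that profile. There are
finitely many descriptions, and for each we can compute an $\FO^2$-formula
over $\varrho$ expressing it.

Suppose elements $a$ and $b$ of two structures have the same description, and
let $a'$ be given. Then there is $b'$ such that $(a,a')$ and $(b,b')$ have
the same description. This is trivial if $a'=a$, follows from the equality of
profiles if $a'$ is another element of the class of $a$, and follows from the
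class counts otherwise. By induction on formulas, tuples with the same
description therefore satisfy the same $\FO^2$-formulas over $\varrho$. So
any interpolant is equivalent to one of the finitely many disjunctions of
descriptions. Each of these can be tested, as entailment in $\FOE$ is
decidable.
\end{proof}

\section{Undecidability in Guarded and Description Logics}\label{other}

For $k=2$, the interpolants in Theorem~\ref{reduction} are guarded, and so is
$\varphi$. The only unguarded conjunct of $\neg\psi_n$ is the translation of
\textbf{(root)}. Replace it by
\[
\forall x\,\big(E_1(x,x)\land\port(x)\land\Root^\dagger(x)\to x\approx c\big),
\]
with a constant $c$. A structure satisfies the old conjunct iff it satisfies
the new one for some value of $c$. Since $c$ is not shared, the interpolants
remain the same.

\begin{theorem}\label{gf2}
The $\GFE$-IEP is undecidable even for a fixed equality-free $\varphi$ over
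$\{E_1,E_2,P\}$ and equality-free $\psi$ over $\{E_1,E_2,Q,c\}$.
\end{theorem}

In~\cite{WZ}, undecidability is transferred to $\mathcal{ALC}$ with role
intersection, role negation, the identity role and two equivalence roles. We
need neither the identity role nor any further role names. Every
equality-free monadic $\FOE$-formula $\theta(x)$ translates effectively into
an equivalent concept of $\mathcal{ALC}^{\cap,\neg}$, as in~\cite{LSW}.
Indeed, the $E_i$ are reflexive and symmetric, so the scope of a quantifier
$\exists y$ is a Boolean combination of $E_1(x,y)$, $E_2(x,y)$ and formulas
with at most one free variable. One brings it into disjunctive normal form
and distributes the quantifier. Conversely, concepts translate into $\FO^2$.
So Theorem~\ref{reduction} gives:

\begin{theorem}
Interpolant existence for concept inclusions in $\mathcal{ALC}^{\cap,\neg}$
with two equivalence roles is undecidable, even if there are no other role
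names and each of the two concepts contains just one concept name.
\end{theorem}

We now turn to $\GFc$, which has no equivalence relations. A \emph{tiling
system} consists of a finite non-empty set $T$ and relations
$H,V\subseteq T\times T$. A \emph{tiling} of $\mathbb Z^2$ is a map
$\tau\colon\mathbb Z^2\to T$ with $(\tau(i,n),\tau(i+1,n))\in H$ and
$(\tau(i,n),\tau(i,n+1))\in V$ for all $i,n$. Its existence is
$\Pi^0_1$-complete~\cite{Be}. By K\"onig's lemma, a tiling exists iff every
finite square can be tiled.

Take a ternary predicate $R_t$ for each $t\in T$. An element $u$ \emph{reads}
a word $w=t_1\dots t_n$ if there are $r_0,\dots,r_n$ with
$R_{t_i}(u,r_{i-1},r_i)$ for $1\le i\le n$. This is expressed by the guarded
three-variable formula
\[
\rd_w(x)=\exists y,z\,\big(R_{t_1}(x,y,z)\land\exists y\,(R_{t_2}(x,z,y)\land
\exists z\,(R_{t_3}(x,y,z)\land\cdots))\big).
\]
A constant needs no guard. So a guarded sentence can say that, whenever an
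element $u$ from a given set reads a word, the constant $c$ reads a
horizontally adjacent word along the same path. If such an element $u$ also
reads everything $c$ does, this step can be iterated, which produces a
tiling.

The shared signature is $\varrho=\{\Col,N\}\cup\{R_t\mid t\in T\}$, with
$\Col$ unary and $N$ binary. From now on, $\varphi$ is the sentence
\[
\forall x\,\Big[\Col(x)\to\exists y,z\,\Big(G(x,y,z)\land N(x,y)\land N(y,z)
\land\exists y\,\big(G(z,y,x)\land N(z,y)\land N(y,x)\big)\Big)\Big],
\]
conjoined with the tautologies $\forall x,y,z\,(R_t(x,y,z)\to R_t(x,y,z))$.
It puts every element of $\Col$ on a closed $N$-walk of length four. Let
$C_0,\dots,C_4$ be unary predicates, and let $\psi$ be the negation of the
conjunction of the following sentences, where $t,t'\in T$.
\begin{description}
\item[(distance)] $\Col(c)$, \ $C_0(c)$, \ and
$\forall x,y\,\big(N(x,y)\land C_l(x)\to C_{l+1}(y)\big)$ for $l<4$.
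\item[(words)] $\bigvee_t\exists y,z\,R_t(c,y,z)$ \ and \
$\forall y,z\,\big(R_t(c,y,z)\to\bigvee_{t'}\exists y\,R_{t'}(c,z,y)\big)$.
\item[(vertical)]
$\forall y,z\,\big(R_t(c,y,z)\to\neg\exists y\,R_{t'}(c,z,y)\big)$ for
$(t,t')\notin V$.
\item[(horizontal)] $\forall x,y,z\,\big(R_t(x,y,z)\land C_4(x)\to
\bigvee_{t':(t,t')\in H}R_{t'}(c,y,z)\big)$.
\end{description}
Both $\varphi$ and $\psi$ are equality-free guarded sentences with three
variables.

We treat two extensions of the guarded fragment at the same time. In the
\emph{clique-guarded} fragment~\cite{GrC}, a guard need only say that the
values of its variables form a clique in the Gaifman graph. In the
\emph{triguarded} fragment~\cite{KRS}, no guard is required when the scope of
the quantifier has at most two free variables.

\begin{theorem}\label{tiling}
If $(T,H,V)$ does not tile $\mathbb Z^2$, then $\varphi$ and $\psi$ have an
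equality-free guarded interpolant with three variables. If it does, then they
have no guarded, clique-guarded or triguarded interpolant.
\end{theorem}
\begin{proof}
Suppose the $n\times n$ square has no tiling. Write $\Diamond\theta$ for
$\exists y\,(N(x,y)\land\theta(y))$, and put
\[
\iota=\bigwedge_{w\in T^n}\forall x\,\big(\Col(x)\to
(\rd_w\to\Diamond\Diamond\Diamond\Diamond\rd_w)\big).
\]
The closed walks show that $\varphi\models\iota$. Suppose some structure
satisfies $\iota\land\neg\psi$. By \textbf{(words)}, $c$ reads a word of
length $n$. Whenever $c$ reads $w=t_1\dots t_n$, then by $\iota$ and
\textbf{(distance)} some element of $C_4$ reads $w$. By
\textbf{(horizontal)}, $c$ then reads, along the same path, a word
$t'_1\dots t'_n$ with $(t_i,t'_i)\in H$ for all $i$. By \textbf{(vertical)},
consecutive letters of any word read by $c$ are related by $V$. Iterating, we
obtain the $n$ columns of a tiling of the square, a contradiction. So
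$\iota\models\psi$.

Now let $\tau$ be a tiling of $\mathbb Z^2$. We define $\varrho$-structures
$\A$ and $\B$ on the same elements $a_i^l$ and $r_{j,n}$, where
$i,j,n\in\mathbb Z$ and $0\le l\le3$. In both, $\Col$ holds at the $a^0_i$,
and
\[
R_t=\{(a^0_i,r_{j,n},r_{j,n+1})\mid\tau(i-j,n)=t\}.
\]
Both have the $N$-edges $(a_i^l,a_i^{l+1})$ for $l<3$. The remaining
$N$-edges are $(a_i^3,a_i^0)$ in $\A$ and $(a_i^3,a_{i-1}^0)$ in $\B$. With
$G$ holding of all triples, $\A$ satisfies $\varphi$. In $\B$, put
$c=a_1^0$, $C_l=\{a_1^l\}$ for $l<4$, and $C_4=\{a_0^0\}$. Then $\B$
satisfies $\neg\psi$; for \textbf{(horizontal)}, note that
$(\tau(-j,n),\tau(1-j,n))\in H$. It remains to show that $\A$ and $\B$ agree
on all $\varrho$-sentences of the three fragments.

For $s\in\mathbb Z$, the \emph{shift} $a_i^l\mapsto a_{i+s}^l$,
$r_{j,n}\mapsto r_{j+s,n}$ is an automorphism of both $\varrho$-structures.
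By an \emph{orbit} we mean an orbit under the shifts. Call the $a_i^l$ with
$l>0$ \emph{auxiliary}. The other elements form the \emph{core}, on which
$\A$ and $\B$ coincide. Call a set \emph{small} if it has at most two
elements or is of the form $\{a^0_i,r_{j,n},r_{j,n+1}\}$. In both Gaifman
graphs, every clique is small: an auxiliary element has just two neighbours,
which are not adjacent, the $a^0_i$ are pairwise non-adjacent, and the
$r_{j,n}$ form disjoint paths.

Let $\mathcal F$ consist of
\begin{itemize}
\item the restrictions of shifts to small subsets of the core, and
\item the partial $\varrho$-isomorphisms from $\A$ to $\B$ that map each
element into its own orbit, and whose domain has at most two elements and
contains an auxiliary one.
\end{itemize}
All these maps are partial $\varrho$-isomorphisms that preserve orbits as
well as adjacency and non-adjacency in the Gaifman graphs. Also, $\mathcal F$
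is closed under restrictions. We claim that, for every $f\in\mathcal F$ with
domain $X$ and every small $X'$, some $g\in\mathcal F$ with domain $X'$
agrees with $f$ on $X\cap X'$.

If $X'\subseteq X$, restrict $f$. If both sets lie in the core, use the same
shift. In the remaining cases $|X\cap X'|\le1$, because a small set with an
auxiliary element has at most two elements. If $X'$ lies in the core, use any
shift that agrees with $f$ on $X\cap X'$. Otherwise, choose $e\in X'$ with
$X\cap X'\subseteq\{e\}$. Put $g(e)=f(e)$ if $e\in X$, and $g(e)=e$ if not.
Suppose $X'$ has a second element $e'$. If $e'$ is the $N$-successor or
$N$-predecessor of $e$ in $\A$, let $g(e')$ be the $N$-successor or
$N$-predecessor, respectively, of $g(e)$ in $\B$. It lies in the orbit of
$e'$. If not, let $g(e')$ be any element of the infinite orbit of $e'$ that
is neither equal nor $N$-adjacent to $g(e)$. This proves the claim. The same
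argument applies with $\A$ and $\B$ exchanged.

In each of the three fragments, the witnesses of a quantifier form a small
set together with the values of the free variables. So the claim and
induction on formulas show that every $f\in\mathcal F$ preserves the truth
values of all $\varrho$-formulas of these fragments under assignments in its
domain. The empty map belongs to $\mathcal F$, so $\A$ and $\B$ agree on all
such sentences.
\end{proof}

This gives our second main result.

\begin{theorem}\label{gf}
The $\GFc$-IEP and $\GFc$-EDEP are $\Sigma^0_1$-complete, and so undecidable,
even for equality-free three-variable sentences with a single constant, which
is not available to the interpolant or definition. The same holds for the
clique-guarded and triguarded fragments with constants.
\end{theorem}
\begin{proof}
For the IEP, apply Theorem~\ref{tiling}. For the EDEP, we use a standard
reduction; cf.~\cite{KWZ23}. First decide whether $\varphi\models\psi$. If
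not, there is no interpolant. If so, a $\varrho$-sentence $\iota$ satisfies
$\psi\to\varphi\models\psi\leftrightarrow\iota$ iff $\varphi\models\iota$ and
$\neg\psi\models\neg\iota$. So the interpolants are exactly the explicit
$\varrho$-definitions of $\psi$ modulo $\psi\to\varphi$.
\end{proof}

For the guarded fragment, one constant is the least possible: without
constants, both problems are decidable, and in fact
\textsc{3ExpTime}-complete~\cite[Theorem~1]{JW}.

\section{Open Problems}\label{open}

The reductions above leave the following questions unanswered.
\begin{itemize}
\item Does Theorem~\ref{gf2} hold without the constant? The density argument
needs finite layers, and these come from the uniqueness of the root.
\item Is the IEP for monadic $\FOE$ undecidable over finite structures? Our
intended models are infinite. For $\GFc$ the question does not arise, because
the finite model property makes the two versions of the IEP coincide.
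\item Is the $\GFc$-IEP decidable when all shared predicates are at most
binary? Theorem~\ref{gf} uses shared ternary predicates to let different
elements read different words along one path.
\end{itemize}

\end{document}
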